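# Fitting All Sleeved CoClusters: Sharp Thresholds for the Number of Profiles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coCluster of sleeve-width $w$ is a submatrix whose entries are all within $w/2$ of a profile $R_i+C_j$. For log-transformed expression data, the profile models a regulator acting on some of the genes in some of the samples. A matrix can have exponentially many coClusters. We ask how many profiles are needed to fit all of them when the sleeve may be widened by a factor $\alpha$.

For $n\times n$ matrices the worst-case answer is $2^{\Theta(n)}$ for $1\le\alpha<2$, it is $n^{\Theta(\log n)}$ for $2\le\alpha<3$, and it is at most $n^2$ for $\alpha\ge3$. For arrays of any fixed order $d$, the first threshold stays at 2 and the second is $d+1$. The upper bounds assume nothing about the size or optimality of the coClusters. The middle lower bound is a reduction from the clique versus independent set problem, combined with a theorem of Pabbaraju.

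For matrices we deduce a polynomial-time approximation scheme for the coCluster of maximum weighted perimeter, with the sleeve-width doubled. No smaller factor admits such a scheme unless P = NP.

**Keywords:** coclustering, gene expression data, discriminating sets, bicliques, communication complexity.

## 1. DESCRIPTION OF THE PROBLEM

A coCluster of a matrix $A$ is specified by a set $I$ of rows and a set $J$ of columns. Suppose that $A_{i,j}$ is the logarithm of the expression level of gene $i$ in sample $j$. If one regulator governs the genes of $I$ in the samples of $J$, then $A_{i,j}\approx R_i+C_j$ on $I\times J$. Melkman and Shaham [9] proposed to bound the error of this model at every entry. The model extends to data with further modes, such as time [16], so we define it for arrays of any order.

**Definition 1.** Let $A$ be a real array of order $d\ge2$, with cells $x=(x_1,\dots,x_d)$. A *box* is a nonempty product $I_1\times\dots\times I_d$ of index sets. A *profile* is a function $P(x)=P_1(x_1)+\dots+P_d(x_d)$ on all cells. The *sleeve of width $v$* around $P$ is
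$$\{x:\ |A(x)-P(x)|\le v/2\}.$$
A *coCluster of sleeve-width $w$* is a box contained in some sleeve of width $w$.

A search for coClusters has two unknowns, the profile and the box. Once the profile is known, the numerical data can be discarded. For a matrix, the sleeve is then a bipartite graph, and the boxes inside it are its bicliques. The question is how many profiles have to be tried.

**Definition 2.** Let $\alpha\ge1$. An *$\alpha$-list* for $A$ and $w>0$ is a set of profiles such that every coCluster of sleeve-width $w$ lies in the sleeve of width $\alpha w$ around one of them. Let $N_d(n,\alpha)$ be the largest size of a smallest $\alpha$-list, over all $w>0$ and all arrays of order $d$ with sides at most $n$.

Our main result is the following.

**THEOREM 1.1.** *Fix $d\ge2$. As $n\to\infty$,*
$$N_d(n,\alpha)=\begin{cases}2^{\Theta(n)}&\text{if }1\le\alpha<2,\\ n^{\Theta(\log n)}&\text{if }2\le\alpha<d+1,\end{cases}$$
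*and $N_d(n,\alpha)\le n^d$ if $\alpha\ge d+1$. The implied constants depend only on $d$.*

**Remark:** By scaling we may take $w=2$, and we do so in all proofs and in the algorithm. The sleeve of width $\alpha w$ is then given by $|A-P|\le\alpha$. In statements about running time the input is rational.

Section 2 proves the upper bounds, starting with a Monte Carlo algorithm for matrices. Section 3 proves the lower bounds. Section 4 shows that 2 is also the exact threshold for an approximation scheme for the perimeter, unless P = NP.

This work starts from the algorithm RSLEEVE of Melkman and Shaham [9], which adapts the discriminating sets of Procopiuc, Jones, Agarwal and Murali [12] to the additive model of Cheng and Church [4]. RSLEEVE also doubles the sleeve-width. Its guarantee concerns a coCluster that has a constant fraction of the rows and columns and maximizes the rating $|I|\beta^{-|J|}$, with $\beta<1/3$. Its authors asked how large a discriminating set must be, and how many iterations are needed to find all significant coClusters. They also suggested that the parameter $\beta$ should be unnecessary. We answer worst-case versions of these questions for the task of finding the profile. A logarithmic number of rows and columns serves every coCluster at factor 2, without any rating, and logarithmically many are needed at every factor below 3.

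In another direction, Wang, Wang, Yang and Yu [14] enumerate related clusters in exponential time. Ciaperoni, Gionis and Mannila [5] find nearly rank-one submatrices, under a different error measure, by anchoring at a row and a column and extracting a biclique. Our bound for $\alpha\ge d+1$ is an elementary anchoring argument of this kind. Subsection 3.4 shows that for sleeve-width no polynomial family of bipartite graphs, however constructed, captures all coClusters at a factor below 3.

The proofs borrow from communication complexity. The halving step in Lemma 2.1 is modeled on Yannakakis's protocol for clique versus independent set [15]. Superpolynomial lower bounds on the covering number of that problem were proved by Göös [7], nearly optimized by Balodis et al. [3], and optimized by Pabbaraju [10]. We use them as a black box. Alon, Hanneke, Holzman and Moran [2] used such bounds to show that certain partial sign vectors have no small set of completions, and subsection 3.3 builds on that idea.

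## 2. FINDING PROFILES

### 2.1 The algorithm

Let $A$ be an $m\times n$ matrix and let $0<\varepsilon\le1/2$. Set $k=\lceil\log_2(4/\varepsilon)\rceil$, and let $\Gamma$ be the set of multiples of $\varepsilon$ in $[-4,4]$. All random choices in Figure 1 are uniform and independent.

```
Algorithm MINMAX
1: loop T times
2:   choose rows r_1,...,r_k and columns s_1,...,s_k;
3:   for a ← 1 to k do
4:     c_a ← A[r_1,s_a] + (a random element of Γ);
5:     b_a ← A[r_a,s_1] − A[r_1,s_1] + (a random element of Γ);
6:   end for
7:   for every row i,    R'_i ← min_a (A[i,s_a] − c_a);
8:   for every column j, C'_j ← max_a (A[r_a,j] − b_a);
9:   output the profile R'_i + C'_j;
10: end loop
```

**Figure 1: Algorithm for finding profiles ($w=2$)**

Line 7 takes a minimum and line 8 a maximum. We will see that their errors lie in two intervals whose lengths add up to $w$.

### 2.2 Accuracy of the algorithm

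The next definition will be applied to the matrix of errors of a coCluster.

**Definition 3.** Let $E$ be a real matrix on $I\times J$, and let $p,q$ be probability distributions on $I,J$. Nonempty sets $S\subseteq J$ and $D\subseteq I$ form an *$\varepsilon$-discriminating pair at level $\theta$* if

1. $p\{i:\min_{s\in S}E_{i,s}>\theta\}\le\varepsilon$;
2. $q\{j:\max_{r\in D}E_{r,j}<\theta\}\le\varepsilon$.

The rows and columns counted here are called *exceptional*.

**LEMMA 2.1.** *Let $E,p,q$ be arbitrary, let $0<\varepsilon\le1/2$, and let $k=\lceil\log_2(4/\varepsilon)\rceil$. Form $S$ by $k$ independent draws from $q$, and $D$ by $k$ independent draws from $p$. There is an entry $\theta$ of $E$, not depending on the draws, for which each of conditions 1 and 2 holds with probability at least $(\varepsilon/2)^k$.*

PROOF. Let $\theta$ be the least entry of $E$ for which condition 1 has probability at least $(\varepsilon/2)^k$. It exists because the largest entry qualifies. Say that column $j$ *halves* $U\subseteq I$ if
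$$p\{i\in U:E_{i,j}<\theta\}\ge p(U)/2.$$

Suppose that every $U$ with $p(U)>\varepsilon$ is halved by columns of total weight at least $\varepsilon/2$. Let $U_a$ be the set of rows whose entries in the first $a$ drawn columns are all at least $\theta$, with $U_0=I$. Whatever the earlier draws, with probability at least $\varepsilon/2$ we have
$$p(U_a)\le\max\{\varepsilon,\ p(U_{a-1})/2\}.$$
Hence $p(U_k)\le\varepsilon$ with probability at least $(\varepsilon/2)^k$. Since $\varepsilon<1$, some entry of $E$ is smaller than $\theta$. Let $\theta'$ be the largest such entry. Then $U_k=\{i:\min_{s\in S}E_{i,s}>\theta'\}$, so $\theta'$ contradicts the choice of $\theta$.

Thus there is a set $U$ with $p(U)>\varepsilon$ whose halving columns have total weight below $\varepsilon/2$. With probability at least $\varepsilon^k$, all drawn rows lie in $U$. Condition on this event. A column that does not halve $U$ is now exceptional with probability at most $2^{-k}\le\varepsilon/4$. By Markov's inequality, with probability at least $1/2$ the exceptional columns of this kind weigh at most $\varepsilon/2$. So condition 2 has probability at least $\varepsilon^k/2\ge(\varepsilon/2)^k$. □

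**THEOREM 2.2.** *Let $I\times J$ be any coCluster of sleeve-width $w$ with $|I|\ge\rho m$ and $|J|\ge\sigma n$. With probability at least $(\rho\sigma\varepsilon^4/324)^k$, one iteration of MINMAX outputs a profile whose sleeve of width $(2+\varepsilon)w$ contains a box $I'\times J'\subseteq I\times J$ with $|I'|\ge(1-\varepsilon)|I|$ and $|J'|\ge(1-\varepsilon)|J|$.*

PROOF. Write $A_{i,j}=R_i+C_j+E_{i,j}$ on $I\times J$, with $|E_{i,j}|\le1$. Apply Lemma 2.1 with uniform distributions. With probability at least $(\rho\sigma)^k(\varepsilon/2)^{2k}$, the rows and columns of line 2 lie in $I$ and $J$ and form an $\varepsilon$-discriminating pair at a level $\theta\in[-1,1]$. Suppose they do, and let $I',J'$ consist of the non-exceptional rows and columns. By moving a constant from $R$ to $C$ we may assume $R_{r_1}=0$.

Consider the ideal offsets $c_a=C_{s_a}$ and $b_a=R_{r_a}+\theta$. For $i\in I'$ and $j\in J'$ they give
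$$R'_i-R_i=\min_aE_{i,s_a}\in[-1,\theta],\qquad C'_j-C_j=\max_aE_{r_a,j}-\theta\in[0,1-\theta].$$
The sum of these two errors lies in $[-1,1]$. Hence $|A_{i,j}-R'_i-C'_j|\le2$.

The ideal $c_a$ is within 1 of $A_{r_1,s_a}$, and the ideal $b_a$ is within 3 of $A_{r_a,s_1}-A_{r_1,s_1}$. Since $|\Gamma|\le9/\varepsilon$, all $2k$ offsets are guessed to within $\varepsilon/2$ with probability at least $(\varepsilon/9)^{2k}$. The profile then differs from the ideal one by at most $\varepsilon$. Multiplying the probabilities finishes the proof. □

### 2.3 Running time

An iteration takes $O(k(m+n))$ arithmetic operations. With $T=\lceil(324/(\rho\sigma\varepsilon^4))^k\rceil$, a given coCluster is fitted as in Theorem 2.2 with probability at least $1-1/e$. Thus for fixed $\rho,\sigma,\varepsilon$, the number of iterations is constant and the total work is $O(m+n)$.

### 2.4 Extensions

We now remove the restriction on size, make the factor exactly 2, and allow any order.

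**THEOREM 2.3.** *Let $A$ have fixed order $d$ and sides at most $n$, where $n\ge2$.*

*(a) There is a 2-list of $n^{O(\log n)}$ profiles.*

*(b) If $d=2$ and $0<\varepsilon\le1/2$, there is a list of $n^{O(\log(1/\varepsilon))}$ profiles with the following property. For every coCluster $I\times J$ of sleeve-width $w$ and all positive weights on the rows and columns, one of the sleeves of width $2w$ contains a box $I'\times J'\subseteq I\times J$ that retains at least a $(1-\varepsilon)$-fraction of the weight of $I$ and of $J$.*

*Each list can be computed deterministically in time polynomial in the stated bound and the input length.*

PROOF. A *frame of size $k$* consists of the following nonempty sets, for $1\le t<d$:

- a set $D_t$ of at most $k$ indices of mode $t$;
- a set $S_t$ of at most $k$ tuples $(x_{t+1},\dots,x_d)$.

We also let $S_d$ consist of the empty tuple. Attach a separate real variable, its *offset*, to each element of each of these sets. The vector $z$ of offsets has $L\le2dk$ coordinates. Define the profile $P^z$ by
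$$P^z_t(i)=\min_{s\in S_t}\ \max_{r\in D_1\times\dots\times D_{t-1}}\big(A(r,i,s)-z_{r_1}-\dots-z_{r_{t-1}}-z_s\big).\tag{1}$$
For $t=1$, the tuple $r$ is empty.

*Existence of a good frame and offsets.* Let $A=P+E$ on $I_1\times\dots\times I_d$, with $|E|\le1$. For part (a), use Lemma 2.1 with uniform distributions and $\varepsilon=n^{-d}$, so that $k=O(\log n)$. Every row and column below has weight at least $n^{1-d}>\varepsilon$, so none is exceptional.

Put $E_1=E$ and $\theta_0=-1$. For $t=1,\dots,d-1$, regard $E_t$ as a matrix with rows $I_t$ and columns $I_{t+1}\times\dots\times I_d$. The lemma supplies a discriminating pair $S_t,D_t$ at a level $\theta_t$. Put
$$E_{t+1}(s)=\max_{i\in D_t}E_t(i,s).$$
By condition 2, all values of $E_{t+1}$ lie in $[\theta_t,1]$.

Define $z^*$ as follows. An index $i\in D_t$ gets offset $P_t(i)$. A tuple $(x_{t+1},\dots,x_d)\in S_t$ with $t<d$ gets $\sum_{u>t}P_u(x_u)$. The empty tuple gets $\Theta=\theta_1+\dots+\theta_{d-1}$. For $i\in I_t$, equation (1) and condition 1 give
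$$P^{z^*}_t(i)-P_t(i)=\min_{s\in S_t}E_t(i,s)\in[\theta_{t-1},\theta_t]\qquad(t<d),$$
while for $i\in I_d$,
$$P^{z^*}_d(i)-P_d(i)=E_d(i)-\Theta\in[\theta_{d-1}-\Theta,\ 1-\Theta].$$
The left endpoints add up to $-1$ and the right endpoints to $1$. Hence $|P^{z^*}-P|\le1$, and so $|A-P^{z^*}|\le2$, on the whole box.

For part (b), use the given $\varepsilon$ and the weights normalized on $I$ and $J$. The same computation holds on the box of non-exceptional rows and columns, with $k=O(\log(1/\varepsilon))$.

*Reduction to finitely many offsets.* Fix a frame. Call the expressions in parentheses in (1) *terms*. They are affine functions of $z$, and there are at most $dn^d$ of them. Let $\mathcal H$ consist of all inequalities
$$\tau\le\tau'\qquad\text{and}\qquad\pm\big(A(x)-\tau_1-\dots-\tau_d\big)\le2,$$
where $x$ is a cell and $\tau,\tau',\tau_1,\dots,\tau_d$ are terms. Then $|\mathcal H|=n^{O(1)}$. For every set of at most $L$ of these inequalities, turn them into equations. If the system is solvable, compute one solution $z$ and put $P^z$ on the list. Doing this for all $n^{O(k)}$ frames produces $n^{O(k)}$ profiles within the claimed time.

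Now take the frame and the vector $z^*$ found above. Let $Q$ be the polyhedron defined by those inequalities of $\mathcal H$ that $z^*$ satisfies. Every comparison $\tau\le\tau'$ valid at $z^*$ is valid throughout $Q$. Therefore the terms that attain the maxima and minima in (1) at $z^*$ attain them throughout $Q$. By the second kind of inequality, any cell with $|A(x)-P^{z^*}(x)|\le2$ has $|A(x)-P^z(x)|\le2$ for all $z\in Q$.

A minimal nonempty face of $Q$ is the full solution set of at most $L$ of its inequalities, taken as equations [13, Theorem 8.4]. So the list contains $P^z$ for some $z\in Q$. □

At factor $d+1$ a single cell determines the profile.

**THEOREM 2.4.** *Every array of order $d$ with sides at most $n$ has a $(d+1)$-list of at most $n^d$ profiles. For fixed $d$ it is computable in polynomial time.*

PROOF. For cells $x,y$, let $y^t$ be $y$ with its $t$-th coordinate replaced by $x_t$. For each $y$, list the profile
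$$P^y(x)=\sum_{t=1}^dA(y^t)-(d-1)(A(y)-1).$$
Let $A=P+E$ on a box, with $|E|\le1$. By moving a constant from $P$ to $E$, we may assume also that $E(y)=1$ at some cell $y$ of the box. Since $\sum_tP(y^t)=P(x)+(d-1)P(y)$, every $x$ in the box satisfies $P^y(x)=P(x)+\sum_tE(y^t)$. Thus $|A(x)-P^y(x)|\le d+1$. □

## 3. LOWER BOUNDS

This section addresses three questions.

1. Can the factor 2 be lowered without an exponential list?
2. Can a polynomial list achieve a factor below $d+1$?
3. Can the discriminating sets, or the number of iterations, be made much smaller?

### 3.1 A block that no profile fits

A *block* consists of $d$ indices in each mode, labeled by $\mathbb Z_d$. It has $2d$ *special cells*: the *positive* cells $(a,a,\dots,a)$ and the *negative* cells $(a,a+1,\dots,a+d-1)$, for $a\in\mathbb Z_d$. A positive and a negative cell of a block agree in exactly one coordinate.

**LEMMA 3.1.** *If $A=h>0$ on the positive cells of a block and $A=-h$ on its negative cells, then every profile $P$ has $|A-P|\ge h$ at some special cell of the block.*

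PROOF. We use an alternating sum, as in [6]. Each index of the block lies in one positive and one negative cell, so $P$ has the same sum over both kinds. The sum of $A-P$ over the positive cells, minus its sum over the negative cells, is therefore $2dh$. □

Our arrays contain many blocks, on disjoint indices. Indices in no block are *spare*. A *selection* picks at most one special cell from each block. Its box consists, in mode $t$, of the spare indices and the $t$-th coordinates of the picked cells. A special cell lies in this box exactly when it is picked.

The *sign profile* $\Sigma$ of a selection has $\Sigma_t(i)=1$ or $-1$ if $i$ is the $t$-th coordinate of a picked positive or negative cell, respectively. Otherwise $\Sigma_t(i)=0$.

### 3.2 Factors below two

**THEOREM 3.2.** *For $1\le\alpha<2$ and $n\ge d$,*
$$\Big(\frac{2d}{2d-1}\Big)^{\lfloor n/d\rfloor}\le N_d(n,\alpha)\le2^{dn}.$$

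PROOF. There are at most $2^{dn}$ boxes, which gives the upper bound.

Take $g=\lfloor n/d\rfloor$ blocks. Let $A=\pm2$ on the special cells, according to their sign, and $A=0$ elsewhere. There are $(2d)^g$ selections that pick a cell from every block. On the box of each, $|A-\Sigma/d|\le1$, so each box is a coCluster. By Lemma 3.1, a sleeve of width $2\alpha<4$ misses a special cell in every block. It therefore contains at most $(2d-1)^g$ of these boxes. □

### 3.3 Factors below $d+1$

A *rectangle* in a 0/1 matrix is the product of a set of rows and a set of columns.

**THEOREM 3.3.** *Fix $d\ge2$ and let $M$ be sufficiently large. Suppose that the ones of a 0/1 matrix $F$ can be partitioned into at most $M$ rectangles, and that covering its zeros requires $\chi$ all-zero rectangles. Then for $n>16dM(M+1)^4$ and $1\le\alpha<d+1$,*
$$N_d(n,\alpha)\ge\sqrt\chi .$$

PROOF. Let $X_u\times Y_u$, $1\le u\le M$, be the partition, padded if necessary with $X_u=Y_u=\emptyset$. Put $\ell=4(M+1)^2$. For each $u$ create a *region* consisting of $\ell$ *groups* of $\ell$ blocks each. This uses $dM\ell^2<n$ indices in each mode, and the rest are spare. A region admits two kinds of patterns.

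- A *positive pattern* chooses one group, and picks one positive cell from every block of that group.
- A *negative pattern* chooses one block from every group, and picks one negative cell from each chosen block.

Let $(\xi,\eta)$ be a zero of $F$. It makes region $u$ *positive* if $\xi\in X_u$, *negative* if $\eta\in Y_u$, and *idle* otherwise. The first two cases exclude each other, because $F(\xi,\eta)=0$. A selection is *admissible for* $(\xi,\eta)$ if it consists of one pattern of the prescribed sign in each non-idle region.

*Step 1: the array.* Let $x$ lie in the boxes of two selections, admissible for $(\xi,\eta)$ and $(\xi',\eta')$, with sign profiles $\Sigma$ and $\Sigma'$. We claim that
$$|\Sigma(x)-\Sigma'(x)|\le2.\tag{2}$$
A spare coordinate of $x$ contributes 0 to both profiles. Every other coordinate contributes $\pm1$ to each. Suppose that two coordinates both contribute $+1$ to $\Sigma$ and $-1$ to $\Sigma'$, and let $u,u'$ be their regions.

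The entry $(\xi,\eta')$ lies in both $X_u\times Y_u$ and $X_{u'}\times Y_{u'}$, so $u=u'$. Both coordinates belong to one positive pattern, so they lie in the same group. Both also belong to one negative pattern, so they lie in the same block. A positive and a negative cell of that block then agree in two coordinates, which is impossible. Hence $\Sigma(x)-\Sigma'(x)\le2$, and (2) follows by symmetry.

Define $A=\pm(d+1)$ on the special cells, according to their sign. For any other cell $x$, let $A(x)$ be the midpoint of the range of $\Sigma(x)$ over all admissible selections whose box contains $x$. If there are none, let $A(x)=0$.

On the box of an admissible selection we have $|A-\Sigma|\le1$. At a picked cell this holds because $\Sigma=\pm d$, with the sign of $A$. At all other cells it follows from (2). So all these boxes are coClusters of sleeve-width 2.

*Step 2: a profile must favor one sign in each region.* Fix a profile $P$. Call a cell *missed* if $|A-P|>\alpha$ there. By Lemma 3.1, every block has a missed special cell. A pattern *survives* if it picks no missed cell. We claim that in each region, for one of the two signs, a uniformly random pattern of that sign survives with probability at most $1/(M+1)$.

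Call a group *bad* if at least half of its blocks have a missed positive cell. In any other group, more than half of the blocks have a missed negative cell.

If at least $2(M+1)$ groups are not bad, a random negative pattern survives with probability at most
$$\Big(1-\frac1{2d}\Big)^{2(M+1)}\le e^{-(M+1)/d}.$$
Otherwise, a random positive pattern survives with probability at most
$$\frac{2(M+1)}{\ell}+\Big(1-\frac1d\Big)^{\ell/2}\le\frac1{2(M+1)}+e^{-(M+1)/d}.$$
For large $M$, both bounds are at most $1/(M+1)$. In each region fix such a sign, and say that $P$ *rejects* it.

*Step 3: a list yields a cover of the zeros.* Take an $\alpha$-list of size $N$. For a zero $(\xi,\eta)$, draw an admissible selection by choosing its patterns independently and uniformly. Its box always lies in one of the $N$ sleeves. So for some $P$ on the list, all the patterns survive with probability at least $1/N$.

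Let $W$ be the set of non-idle regions whose sign this $P$ rejects. By Step 2 and independence,
$$(M+1)^{-|W|}\ge1/N.$$
Give the zero the color $(P,W)$. We have $|W|\le\lambda$, where $\lambda=\lfloor\log N/\log(M+1)\rfloor$. There are at most $(M+1)^\lambda\le N$ such sets, and hence at most $N^2$ colors.

Suppose that $(\xi,\eta)$ and $(\xi',\eta')$ have the same color and that $F(\xi,\eta')=1$. Then $(\xi,\eta')\in X_u\times Y_u$ for some $u$. Region $u$ is positive for the first zero and negative for the second. Since $P$ rejects exactly one sign there, $u$ belongs to exactly one of their sets $W$, a contradiction.

Thus the rows and columns of each color class span an all-zero rectangle, and $\chi\le N^2$. □

We combine this with the following result. A DNF is *unambiguous* if no input satisfies two of its terms.

**THEOREM 3.4 (Pabbaraju [10, Theorems 1 and 2]).** *There is a function $g:\{0,1\}^3\times\{0,1\}^3\to\{0,1\}$ such that, for all sufficiently large $s$, some unambiguous DNF $f$ of width $O(s)$ on $s^2$ variables has the following property. Covering the zeros of*
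$$F(\xi,\eta)=f\big(g(\xi_1,\eta_1),\dots,g(\xi_{s^2},\eta_{s^2})\big)$$
*requires $2^{\Omega(s^2)}$ all-zero rectangles.*

PROOF OF THEOREM 1.1. An unambiguous DNF of width $\kappa$ has at most $2^\kappa$ terms, since they define disjoint subcubes of measure at least $2^{-\kappa}$. Fixing the inputs of $g$ at the variables of a term splits the corresponding ones of $F$ into at most $64^\kappa$ rectangles. So Theorem 3.3 applies with $M=2^{O(s)}$ and $\chi=2^{\Omega(s^2)}$.

Take $s=\lfloor c\log n\rfloor$, with $c>0$ small enough that the blocks use at most $\sqrt n$ indices in each mode. This gives $N_d(n,\alpha)\ge n^{\Omega(\log n)}$ for $\alpha<d+1$. Theorems 2.3(a), 2.4 and 3.2 give the remaining bounds. □

**Remark:** The earlier bound of [3] can be used in place of Theorem 3.4. It gives $\exp(\log^2n/(\log\log n)^{O(1)})$ for infinitely many $n$, which already locates both thresholds.

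### 3.4 Size of discriminating sets and number of iterations

The coClusters in the last proof contain all but $\sqrt n$ of the indices in each mode. The lower bound therefore holds even if only large coClusters have to be fitted. For matrices it has three further consequences.

1. Suppose a profile is determined by $A$, by $k$ rows and columns, and by $O(k\log n)$ further bits. Fitting every coCluster at a factor below 3 then requires $k=\Omega(\log n)$. The construction of Theorem 2.3(a) attains this order at factor 2.

2. For fixed $\rho,\sigma\in(0,1)$, the success probability $\exp(-O(\log^2(1/\varepsilon)))$ in Theorem 2.2 is optimal up to the constant in the exponent. Indeed, suppose some method achieves probability $\pi$ on all matrices, and take $n=\lfloor1/(2\varepsilon)\rfloor$ for small $\varepsilon$. Then no row or column may be lost. In $\lceil2n/\pi\rceil$ independent iterations, each of the at most $4^n$ large coClusters is missed with probability at most $e^{-2n}$. So some list of that size fits them all at factor $2+\varepsilon<3$, and $\pi\le n^{-\Omega(\log n)}$.

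3. The bound also holds if sleeves are replaced by arbitrary bipartite graphs, all of whose bicliques are coClusters of sleeve-width $\alpha w$ with $\alpha<3$. The proof used only that a sleeve misses a special cell in every block. For $d=2$ the four special cells form a box, so by Lemma 3.1 such a graph must miss one too.

## 4. COMPUTING A COCLUSTER OF LARGE PERIMETER

Let $A$ be a matrix with sides at most $n$, with positive weights on its rows and columns. The *perimeter* of $I\times J$ is the total weight of $I$ and $J$. The weights allow, for example, a few samples to be balanced against many genes. Let OPT be the largest perimeter of a coCluster of sleeve-width $w$. No separate lower bounds on $|I|$ and $|J|$ are imposed.

### 4.1 Factors two and three

**THEOREM 4.1.** *There are deterministic algorithms that find a coCluster*

*(a) of sleeve-width $3w$ and perimeter at least OPT, in polynomial time;*

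*(b) of sleeve-width $2w$ and perimeter at least OPT, in time $n^{O(\log n)}$;*

*(c) of sleeve-width $2w$ and perimeter at least $(1-\varepsilon)$OPT, in time $n^{O(\log(1/\varepsilon))}$, for $0<\varepsilon\le1/2$.*

*The last two bounds omit a factor polynomial in the input length.*

PROOF. A box of maximum perimeter in a given sleeve can be found in polynomial time by a classical method, cf. [8]. For each cell $(r,s)$ of the sleeve, keep the rows $i$ and the columns $j$ for which $(i,s)$ and $(r,j)$ are in the sleeve. Join a kept row to a kept column if their cell is outside the sleeve. A maximum-weight independent set of this bipartite graph is found by a minimum cut, and it is a best box through $(r,s)$.

Apply this to every profile on the list of Theorem 2.4, 2.3(a) or 2.3(b), respectively, and return the best box. □

**Remark:** The lists do not depend on the objective. For the area $|I||J|$, Theorem 2.3(b) reduces the problem at factor 2 to maximum edge biclique, losing a factor $(1-\varepsilon)^2$ in area. That remaining problem is NP-hard [11].

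### 4.2 Factors below two

**THEOREM 4.2.** *There is an $\varepsilon_0>0$ such that, unless P = NP, the following holds for every $\alpha\in[1,2)$. No polynomial-time algorithm always finds a coCluster of sleeve-width $\alpha w$ and perimeter at least $(1-\varepsilon_0)$OPT, even with unit weights.*

PROOF. For some $\delta>0$, it is NP-hard to approximate the maximum independent set of a cubic graph within a factor $1-\delta$ [1]. Let $G$ be cubic, with $\nu$ vertices and independence number $\iota\ge\nu/4$.

Create a row for each vertex and two columns for each edge $uv$. The first column has entries $2,-2$ in rows $u,v$, and the second has $-2,2$. All other entries are 0. There are $3\nu$ columns.

If $I$ is independent, each column has at most one nonzero entry in the rows of $I$. Put $R=0$, and let $C_j$ be half of that entry, or 0 if there is none. All errors are at most 1. Hence $\mathrm{OPT}\ge\iota+3\nu$ for $w=2$.

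Conversely, let $I\times J$ be a coCluster of sleeve-width $2\alpha<4$, and suppose that $I$ spans $e$ edges. By Lemma 3.1, $J$ omits a column of each of these edges, so $e\le3\nu-|J|$. Deleting an endpoint of each leaves an independent set of size at least $|I|+|J|-3\nu$. If the perimeter is at least $(1-\varepsilon_0)$OPT, this size is at least
$$\iota-\varepsilon_0(\iota+3\nu)\ge(1-13\varepsilon_0)\iota.$$
Take $\varepsilon_0=\delta/13$. □

The bounds of section 3 concern the number of profiles, not the running time of arbitrary algorithms. We do not know whether perimeter OPT itself can be reached in polynomial time for $2\le\alpha<3$.
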